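\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{remark}{\smallskip\noindent{\bf Remark:}}{\smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sop}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\wto}{\rightsquigarrow}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\Large Rank and Singular Values of Random Kernel Matrices in Fixed Dimension,\\ with Tight Bounds for Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest singular values of a random kernel matrix are well understood. How much a kernel method reveals about its input depends on the remaining ones. These are hard to bound from below when the dimension $d$ is fixed, since the $n^2$ entries are functions of only $nd$ random numbers.

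We determine the asymptotic rank, and the order of all but $o(n)$ singular values, for every $d\ge2$ and every data distribution with a density. The kernels are powers $\Phi(x,z)_+^k$ of the positive part of a polynomial with a curved zero set. They include the window, Epanechnikov and biweight kernels, and threshold and ReLU kernels with a bias. The rank is $(\nu+o(1))n$, where $\nu$ is the largest mass that can be transported from the data distribution to itself along the surface $\Phi=0$. For every $0<t<\nu$, the $tn$-th singular value has order exactly $\sigma_n=n^{1/2-(2k+1)/(2d)}$. The main tool is a Littlewood--Offord theorem for sums whose only randomness is a single point of $\R^d$.

As an application, we find the distortion needed to release the $n$ kernel sums of a smoother under attribute privacy. For bounded, compactly supported densities satisfying a mild nondegeneracy condition, noise $o(\sigma_n)$ exposes almost every sensitive bit, while noise $O(\sigma_n)$ can hold every attacker close to random guessing. A linear attack reaches this threshold when $\nu=1$.
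\end{abstract}

\section{Introduction}
A kernel method sees a sample $x_1,\dots,x_n\in\R^d$ through the matrix $K$ with entries $K_{ij}=\kappa(x_i,x_j)$. Kasiviswanathan and Rudelson~\cite{KR} bounded the largest singular value of $K$ for random data, and derived lower bounds on the noise needed to release kernel ridge regression coefficients privately. They sought bounds that hold in low dimension and for correlated attributes. Earlier attribute privacy attacks had neither property, because they relied on lower bounds for singular values, which required independent coordinates and $d$ growing polynomially with $n$. The attack in~\cite{KR} avoids such bounds, since the coefficients $(K+\lambda \mathbb I)^{-1}y$ are decoded by a multiplication. For a statistic such as $Ky$, the difficulty returns.

In this paper we bound $K$ from below in fixed dimension, for arbitrary data densities. We consider kernels $\kappa=\Phi_+^k$, where $\Phi$ is a symmetric polynomial satisfying a curvature condition and $k\ge0$ is an integer. The main examples are $(1-\|x-z\|^2)_+^k$, the standard compactly supported kernels of nonparametric smoothing, and the rectified polynomial kernels $(a\langle x,z\rangle+b)_+^k$. For $k=0$ the first example is the adjacency matrix of a random geometric graph plus the identity. These kernels are not positive definite. Even their rank is not evident, because $\det K$ is only piecewise polynomial in the data.

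The answer is given by a transport problem. Let $\nu\in[0,1]$ be the largest mass that can be moved from the data distribution $\mu$ to itself using only pairs with $\Phi(x,z)=0$. For the smoothing kernels, these are the pairs at distance exactly one. Theorem~\ref{thm:main} shows that, almost surely,
\[
\frac{\rank K}{n}\to\nu,\qquad\text{and}\qquad s_{\lceil tn\rceil}(K)\asymp\sigma_n:=n^{\frac12-\frac{2k+1}{2d}}\quad\text{for every }0<t<\nu .
\]
Thus the rank of a dense matrix is decided by a surface on which no pair of sample points lies. Both $\nu=1$ and $\nu<1$ occur naturally. For instance, the ReLU matrix $((\langle x_i,x_j\rangle+1)_+)$ of a Gaussian sample has a null space of dimension proportional to $n$ in every fixed dimension.

The proof has two parts. The first shows that $\sum_i v_i\kappa(x_i,z)$, for a random point $z$, does not concentrate at scales below $\sigma_n$. The summands are far from independent. However, their finite differences of high order obey a central limit theorem, which holds simultaneously for all spread-out vectors $v$. The second part is a dimension count, which turns a large space of almost-null vectors into a violation of Hall's matching condition.

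\paragraph{Applications.} Suppose that individual $i$ has public attributes $x_i$ and a sensitive bit $y_i$, and that a curator publishes the fitted values of a kernel smoother. Up to public normalizing factors, these are the entries of $Ky$. We show that the noise needed to prevent reconstruction of $y$ has order exactly $\sigma_n$, with no logarithmic gap (Proposition~\ref{prop:privacy}). For neighborhood counts in the plane this is $n^{1/4}$. The attributes may be correlated in any way allowed by a bounded density.

\subsection{Comparison with Related Work}
Much of the theory of random kernel matrices lets $d$ grow with $n$; see~\cite{EK,CS,FM} and, for geometric graphs,~\cite{FZ}. In fixed dimension, Koltchinskii and Gin\'e~\cite{KG} identify the eigenvalues of order $n$ with those of an integral operator. Stankewitz and Wahl~\cite{SW} give finer concentration bounds under a local Weyl law for the eigenfunctions. The leading-order spectrum of dense geometric graphs is studied in~\cite{AABR}. Dettmann and Knight~\cite{DK} study the peak at $-1$ in the adjacency spectrum, that is, the null space of $K$, through vertices with equal neighborhoods. The null space found here has a different source. To our knowledge, no formula for the asymptotic rank, and no sharp lower bound for singular values up to that rank, has appeared for these kernels with general data. Rank and matchings are classically related for sparse matrices, for example in~\cite{BLS}. Our formula is an analogue in which the singular set of the kernel replaces the set of nonzero entries.

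Reconstruction attacks originate with Dinur and Nissim~\cite{DN}. The attribute privacy bounds of~\cite{KRSU,KRS} require growing dimension and independent attributes. Those of~\cite{KR} do not require $d$ to be comparable to $n$, but they tolerate only $o(1)$ noise per coefficient. Closest to our application is the work of Muthukrishnan and Nikolov~\cite{MN}, who obtained the exponent $\frac12-\frac1{2d}$ for private halfspace counting, with a matching mechanism. That exponent comes from geometric discrepancy~\cite{CMS,Mat}, and our upper bound on the noise is in the same spirit. Their lower bound uses a suitably chosen point set and the whole family of halfspaces. Ours applies to a typical sample, and uses only the $n$ queries located at the sample points.

Several ingredients are borrowed. Finite differences were used for discrepancy lower bounds by Chazelle, Matou\v{s}ek and Sharir~\cite{CMS}. Lemma~\ref{lem:clt} adapts the characteristic function proof of the martingale central limit theorem~\cite{McL}, and Proposition~\ref{prop:LO} uses the standard box norm inequality. The two substantial results that we quote are Propositions~\ref{prop:smooth} and~\ref{prop:GS}.

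\section{Preliminaries}
\paragraph{Notation.} Throughout, $d\ge2$ and $k\ge0$ are fixed integers, $x_1,x_2,\dots$ are independent with law $\mu$, and $K=(\kappa(x_i,x_j))_{i,j\le n}$. We put $t_+^k=t^k\one[t>0]$. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, and $\|\cdot\|_F$ is the Frobenius norm. For $Q,S\subseteq[n]$, $K_Q$ consists of the rows in $Q$, $K_{Q,S}$ is its restriction to the columns in $S$, and $\R^S$ is the space of vectors supported on $S$. The orthogonal projection onto a subspace $E$ is $P_E$, and $d_H$ is the Hamming distance. For a subset of $\R^d$, $|\cdot|$ denotes volume. Constants $c,C$ may depend on $d,k,\Phi,\mu$, but not on $n$. For $v\in\R^n$ we write
\[
F_v(z)=\sum_{i\le n}v_i\kappa(x_i,z),\qquad\text{so that }(Kv)_j=F_v(x_j).
\]

\subsection{Background on Rectified Kernels}
\begin{definition}[Rectified Kernel]
A rectified kernel is a function $\kappa=\Phi_+^k$, where $\Phi(x,z)=\Phi(z,x)$ is a real polynomial on $\R^d\times\R^d$ such that
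\begin{equation}\label{eq:curv}
\det\begin{pmatrix}0&(\nabla_z\Phi)^\top\\ \nabla_x\Phi&\nabla^2_{xz}\Phi\end{pmatrix}\ne0\qquad\text{whenever }\Phi(x,z)=0 .
\end{equation}
\end{definition}
This is the rotational curvature condition of Phong and Stein~\cite{PS}. The determinant equals $2^{d+1}$ for $\Phi=1-\|x-z\|^2$. It equals $a^db$ for $\Phi=a\langle x,z\rangle+b$, so there we need $ab\neq0$. Condition~\eqref{eq:curv} forces both gradients to be nonzero on the zero set. Hence, for $x$ and $z$ confined to a bounded set,
\begin{equation}\label{eq:slab}
|\{x:|\Phi(x,z)|\le\rho\}|\le C\rho\qquad\text{for all $z$ and all }\rho>0 .
\end{equation}

\begin{definition}[Matching Number]
The matching number of $\mu$ is
\[
\nu=\inf\big\{\mu(A^c)+\mu(B^c)\,:\,A,B\subseteq\R^d\text{ Borel},\ \Phi\ne0\text{ everywhere on }A\times B\big\}.
\]
\end{definition}
Taking $A=\emptyset$ shows that $\nu\le1$. Any measure on $\{\Phi=0\}$ whose two marginals are at most $\mu$ clearly has mass at most $\nu$. By Strassen's theorem~\cite{Str} the maximal mass equals $\nu$, although our proofs do not use this.

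Here are two examples. Let $\Phi=1-\|x-z\|^2$, and let $\mu$ be uniform on $[0,L]^d$ with $L$ an even integer. Swapping adjacent unit slabs preserves $\mu$ and moves each point by exactly one, so $\nu=1$. Next, let $\Phi=\langle x,z\rangle+1$, and let $\mu$ be standard Gaussian. The sets $A=\{\|x\|<s\}$ and $B=\{\|z\|<1/s\}$ are admissible, and $\mu(A)>\mu(B^c)$ for small $s$, so $\nu<1$.

\subsection{Background on Radon Transforms and Row Selection}
Call $\mu$ \emph{regular} if it has a bounded density $p$ supported in a cube $Y$. We write $\delta(\Phi)$ for surface measure on $\{\Phi=0\}$ divided by the length of the gradient. For $g\in L^1(Y)$, $g\ge0$, put
\[
\RR g(z)=\int_Yg(x)\,\delta(\Phi(x,z))\,dx,\qquad\Gamma(g)=\{z\in Y:\RR g(z)>0\}.
\]
The measure $\delta(\Phi)\,dx\,dz$ on $Y\times Y$ is symmetric and has bounded marginal densities. So $\RR$ is symmetric, positivity preserving, and bounded on $L^1(Y)$. The set $\Gamma(g)$ plays the role of the neighborhood of $\{g>0\}$ in Hall's theorem.

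\begin{lemma}\label{lem:hall}
If $\mu$ is regular and $0\le g\in L^1(Y)$, then $\mu\{g>0\}-\mu(\Gamma(g))\le1-\nu$.
\end{lemma}
\begin{proof}
Let $A$ and $B$ be the sets of Lebesgue density points of $\{g>0\}$ and $Y\setminus\Gamma(g)$. Then $A\times B$ is null for $\delta(\Phi)\,dx\,dz$. Suppose that $\Phi(x_0,z_0)=0$ with $x_0\in A$ and $z_0\in B$. On the product of the $\rho$-balls around $x_0$ and $z_0$, this measure has mass at least $c\rho^{2d-1}$ and marginal densities at most $C\rho^{d-1}$. The part outside $A\times B$ therefore has mass $o(\rho^{2d-1})$ as $\rho\to0$, a contradiction. So $(A,B)$ is admissible, and $\nu\le1-\mu\{g>0\}+\mu(\Gamma(g))$.
\end{proof}

Let $H^s$ denote the $L^2$ Sobolev space on $\R^d$.
\begin{proposition}[H\"ormander~\cite{Hor}, Phong and Stein~\cite{PS}]\label{prop:smooth}
Assume~\eqref{eq:curv}, and let $a\in C_c^\infty(\R^d\times\R^d)$. The operator with kernel $a\,\Phi_+^k$ is bounded from $L^2$ to $H^{k+(d+1)/2}$. The operators with kernels $a\,\delta(\Phi-t)$ are bounded from $L^2$ to $H^{(d-1)/2}$, uniformly for small $|t|$ and for $a$ in a bounded subset of $C_c^\infty$.
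\end{proposition}
These are Fourier integral operators of orders $-k-\frac{d+1}2$ and $-\frac{d-1}2$. Condition~\eqref{eq:curv} says that their canonical relations are local graphs, so the bounds are instances of the $L^2$ theorem in~\cite[Section 25.3]{Hor}.

\begin{proposition}[Guruswami and Sinop~\cite{GS}]\label{prop:GS}
Let $1\le j_0\le j_1$. Every real matrix with at least $j_1$ rows has $j_1$ rows such that the squared distances of all rows to their span sum to at most $\frac{j_1+1}{j_1+1-j_0}\sum_{j>j_0}s_j^2$.
\end{proposition}

\section{Rank and Singular Values of Random Kernel Matrices}
In this section $\kappa$ is a rectified kernel, and $\mu$ is regular unless stated otherwise. We begin with the upper bounds, which come from piecewise polynomial approximation.

\begin{lemma}\label{lem:upper}
Almost surely, $\limsup\rank K/n\le\nu$, and for all large $n$,
\[
s_j(K)\le C\sigma_n(n/j)^{\frac12+\frac{2k+1}{2d}}\qquad(1\le j\le n).
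\]
\end{lemma}
\begin{proof}
Divide $Y$ into dyadic subcubes of side $\rho\ge cn^{-1/d}$, and let $c_i$ be the center of the cube containing $x_i$. Put $\tilde K_{ij}=\Phi(x_i,x_j)^k\one[\Phi(c_i,x_j)>0]$. The rows from one cube span a space of bounded dimension, so $\rank\tilde K\le C\rho^{-d}$. Moreover,
\[
|K_{ij}-\tilde K_{ij}|\le C\rho^k\,\one[|\Phi(c_i,x_j)|\le C\rho].
\]
We have $n\rho\ge c\sqrt n$. So by~\eqref{eq:slab}, Chernoff's bound and the Borel--Cantelli lemma, for large $n$ each center at each of these scales has at most $Cn\rho$ such indices $j$. Thus $\|K-\tilde K\|_F^2\le Cn^2\rho^{2k+1}$. Taking $\rho\asymp j^{-1/d}$ with $\rank\tilde K\le j/2$ gives $js_j^2\le Cn^2j^{-(2k+1)/d}$, as claimed. For bounded $j$, use $\|K\|\le Cn$.

By inner regularity, the infimum defining $\nu$ can be restricted to compact $A,B$. Then $|\Phi|$ is bounded below on $A\times B$. For a small fixed $\rho$, the matrices $K$ and $\tilde K$ agree on the corresponding block. Hence $\rank K\le(\mu(A^c)+\mu(B^c)+o(1))n$.
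\end{proof}

\paragraph{Finite Differences.} The function $F_v$ has a large, slowly varying part, which we remove by differencing. Let $m=k\deg\Phi+d$. Let $\Omega$ be the probability space of pairs $\omega=(z,u)$, where $z$ is uniform in $Y$ and $u=(u_1^0,u_1^1,\dots,u_m^0,u_m^1)$ consists of independent uniform points of the unit ball. For $e\in\{0,1\}^m$ put $u^e=\sum_ju_j^{e_j}$. For small $r>0$ define
\[
\Delta F(z,u)=r^{-k}\sum_{e\in\{0,1\}^m}(-1)^{|e|}F(z+ru^e),\qquad\psi_x=\Delta\kappa(x,\cdot).
\]
The operator $\Delta$ annihilates polynomials of degree less than $m$. Given a dyadic side length $\ell$, let $b_x$ be the average of $\psi_{x'}^2/r$ over all $x'$ in the dyadic cube of side $\ell$ containing $x$. Norms of these functions are taken on $\Omega$, and $\langle G,\psi\rangle=\E_\omega G\psi$.

\begin{lemma}\label{lem:diff}
The following hold for small $r$, for points of $Y$, and for all complex functions $G$ on $\Omega$ with $|G|\le1$. The constants do not depend on $r$ or $\ell$.
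\begin{enumerate}
\item[a)] $\|\psi_x\|_\infty\le C$, $\|\psi_x\|_1\le Cr$, $\|b_x\|_1\le C$ and $\|b_x\|_\infty\le C\ell^{-d}$.
\item[b)] $\int|\langle G,\psi_x\rangle|^2\,d\mu(x)\le Cr^{d+1}$.
\item[c)] $\|\sum_iv_i\psi_{x_i}\|_2^2\le Cr\sum_{i,j}v_iv_j\exp(-\|x_i-x_j\|/r)$ for all $v\in\R^n$.
\item[d)] $\sup_G\int|\langle G,\psi_x^2/r-b_x\rangle|\,d\mu(x)\to0$ as $(\ell,r)\to(0,0)$.
\item[e)] The operators $\Sop_rg=r^{-1}\int_Yg(x)\psi_x^2\,dx$ satisfy $\|\Sop_rg\|_1\le C\|g\|_1$. As $r\to0$, $\Sop_rg$ converges in $L^1(\Omega)$ to a limit $\Sop_0g$. If $g\ge0$, then $\Sop_0g>0$ almost everywhere on $\{z\in\Gamma(g)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $|\Phi(x,z)|>Cr$, then $\kappa(x,\cdot)$ coincides with one polynomial of degree less than $m$ at all the points $z+ru^e$, so $\psi_x=0$. Otherwise all these values are $O(r^k)$. With~\eqref{eq:slab}, this proves Part a).

For Parts b) and c), let $\chi\in C_c^\infty$ equal one near $Y$, and let $T$ have kernel $\chi(x)\chi(z)\kappa(x,z)$. Put $s=k+\frac{d+1}2\le m$. By Proposition~\ref{prop:smooth} and duality, $T$ maps $L^2$ to $H^s$ and $H^{-s}$ to $L^2$. For fixed $u$, $\Delta$ is a Fourier multiplier bounded by $Cr^{-k}\min(1,r\|\xi\|)^m$. Hence $\Delta T$ has norm at most $Cr^{(d+1)/2}$ on $L^2$, and at most $Cr^{-k}$ from $H^{-s}$ to $L^2$. A finite complex measure $\lambda$ on $Y$ lies in $H^{-s}$, and $\int\psi_x\,d\lambda(x)=\Delta T\lambda$ on $Y$. Splitting $\lambda$ at frequency $1/r$ gives
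\[
\Big\|\int\psi_x\,d\lambda(x)\Big\|_2^2\le Cr^{d+1}\int|\hat\lambda(\xi)|^2(1+r^2\|\xi\|^2)^{-(d+1)/2}\,d\xi .
\]
Taking $d\lambda=\phi\,d\mu$ with $\phi\in L^2(\mu)$ gives Part b), by Plancherel's theorem and duality. Taking $\lambda=\sum v_i\delta_{x_i}$ gives Part c), because $(1+\|\xi\|^2)^{-(d+1)/2}$ is a constant multiple of the Fourier transform of $e^{-\|x\|}$.

For Parts d) and e), define the profile
\[
A_u(t,x,z)=\Big(\sum_e(-1)^{|e|}\big(t+\langle\nabla_z\Phi(x,z),u^e\rangle\big)_+^k\Big)^2 .
\]
Define $A_u^\eps$ in the same way, with $t_+^k$ replaced by its convolution with a smooth probability density supported in $[-\eps,\eps]$. Both profiles are bounded and vanish for $|t|\ge C$. Taylor's formula gives $r^{-1}\Phi(x,z+ru^e)=\Phi/r+\langle\nabla_z\Phi,u^e\rangle+O(r)$. It follows that
\begin{equation}\label{eq:profile}
r^{-1}\int_Y\big|\psi_x^2-A_u^\eps(\Phi/r,x,z)\big|\,dz\le C(\eps+r).
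\end{equation}
Indeed, for $k\ge1$ the integrand is $O(\eps+r)$ and is supported on a set of volume $O(r)$. For $k=0$ it is bounded, and vanishes unless $|\Phi(x,z+ru^e)|\le C(\eps+r)r$ for some $e$. By the coarea formula,
\begin{equation}\label{eq:coarea}
r^{-1}A_u^\eps(\Phi/r,x,z)=\int_{|t|\le C}A_u^\eps(t,x,z)\,\delta(\Phi-rt)\,dt .
\end{equation}
Apply Proposition~\ref{prop:smooth} with the amplitudes $\chi(x)\chi(z)A^\eps_u(t,x,z)$. Together with~\eqref{eq:profile}, it shows that on $Y$ the function $x\mapsto\langle G,\psi_x^2/r\rangle$ is uniformly within $C(\eps+r)$ of a function of $H^{1/2}$ norm at most $C_\eps$. Such a function is within $C_\eps'\sqrt\ell$ in $L^2$ of its averages over cubes of side $\ell$. So the integral in Part d) is at most $C(\eps+r)+C''_\eps\sqrt\ell$ for every $\eps>0$, which proves Part d).

The bound in Part e) follows from Part a). For continuous $g$ supported inside $Y$, use~\eqref{eq:profile} and~\eqref{eq:coarea}, and let $r\to0$ and then $\eps\to0$. The limit is
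\[
\Sop_0g(z,u)=\int_Yg(x)\Big(\int A_u(t,x,z)\,dt\Big)\delta(\Phi(x,z))\,dx .
\]
The convergence extends to $L^1(Y)$ by density. If $\Phi(x,z)=0$, then $\nabla_z\Phi\ne0$, so for almost every $u$ the numbers $\langle\nabla_z\Phi,u^e\rangle$ have a unique maximum. Exactly one term in $A_u$ is then nonzero on some interval of values of $t$, so $\int A_u\,dt>0$. Positivity follows by Fubini's theorem.
\end{proof}

\paragraph{Anti-concentration.} We now take $r=\theta n^{-1/d}$, a small multiple of the typical spacing of the sample, and put
\[
\Psi_v=\frac{\Delta F_v}{\sqrt{nr}}=\frac1{\sqrt{nr}}\sum_{i\le n}v_i\psi_{x_i},\qquad\Sigma_v=\frac1n\sum_{i\le n}v_i^2b_{x_i}.
\]
The next lemma says that $\Psi_v$, as a function of $\omega$, behaves like a centered Gaussian with variance $\Sigma_v$. The vector $v$ may depend on the sample in any way.

\begin{lemma}\label{lem:clt}
Given $C_0,\eps>0$, there is $\theta\in(0,1]$ with the following property. For every sufficiently small $\ell$ and every Borel set $O\subseteq Y$, almost surely, for all large $n$,
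\[
\big|\E_\omega\one_O(z)\big(e^{\mathrm i\Psi_v}-e^{-\Sigma_v/2}\big)\big|\le\eps\qquad\text{for all $v\in\R^n$ with }\sum_iv_i^6\le C_0n .
\]
\end{lemma}
\begin{proof}
Put $a_{ij}=\exp(-n^{1/d}\|x_i-x_j\|)$. Since $p$ is bounded, a product of these variables along a connected graph with $w$ distinct indices has mean $O(n^{1-w})$. So $\sum_{i,j,l\le2n}a_{ij}a_{il}$ has mean and variance $O(n)$. Chebyshev's inequality along powers of two, and monotonicity in between, show that almost surely $\sum_{i\le n}(\sum_{j\le n}a_{ij})^2\le Cn$ for large $n$. By Lemma~\ref{lem:diff}c) and the Cauchy--Schwarz inequality, for all $v$ and all $\theta\le1$,
\begin{equation}\label{eq:bessel}
\|\Psi_v\|_2^2\le\frac Cn\sum_iv_i^2\sum_ja_{ij}\le C\Big(\frac1n\sum_iv_i^4\Big)^{1/2}.
\end{equation}
Also $\|\Sigma_v-\Sigma_{v'}\|_1\le\frac Cn\sum_i|v_i^2-v_i'^2|$. By truncating and rounding the coordinates, it therefore suffices to prove the bound $\eps/2$ for $v\in\mathcal A^n$. Here $\mathcal A\subset[-L,L]$ is a finite set, with $L\geq1$, depending on $C_0$ and $\eps$ but not on $\theta$ or $\ell$.

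The function $\Sigma_v$ is a nonnegative combination of the boundedly many distinct functions $b_x$. Round its coefficients up to multiples of $1/n$. This gives a function $W$, from a deterministic family of size $n^{O(1)}$, with $\Sigma_v\le W\le\Sigma_v+O(1/n)$.

Fix $v\in\mathcal A^n$, any $W$ in this family, and a small $\eta>0$. We expose the sample one point at a time and skip the points that behave badly. Starting from $X_0=0$, put
\[
G_j=\one_O(z)\exp\Big(\mathrm iX_j-\frac12\Big(W-\frac1n\sum_{i\le j}v_i^2b_{x_i}\Big)_+\Big).
\]
Call $j$ \emph{bad} if
\[
|\langle G_{j-1},\psi_{x_j}\rangle|>\eta\sqrt{r/n}\qquad\text{or}\qquad|\langle G_{j-1},\psi_{x_j}^2/r-b_{x_j}\rangle|>\eta .
\]
Set $X_j=X_{j-1}$ if $j$ is bad, and $X_j=X_{j-1}+v_j\psi_{x_j}/\sqrt{nr}$ otherwise.

The function $G_{j-1}$ is bounded by one and is determined by $x_1,\dots,x_{j-1}$. By Lemma~\ref{lem:diff}b), the first alternative has conditional probability at most $Cnr^d/\eta^2=C\theta^d/\eta^2$. By Lemma~\ref{lem:diff}d), the second has arbitrarily small conditional probability when $\ell$ is small and $n$ is large. Choose $\pi\in(0,1)$ with $2|\mathcal A|\pi^\eta\le1/2$, and then $\theta$ and $\ell$ so that the two probabilities sum to at most $\pi$. There are more than $\eta n$ bad indices with probability at most $2^n\pi^{\eta n}$. By a union bound and the Borel--Cantelli lemma, almost surely, for large $n$, every pair $(v,W)$ has at most $\eta n$ bad indices.

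Now take the $W$ that approximates $\Sigma_v$. The positive part in $G_j$ then has no effect. For a good index we have $G_j=G_{j-1}e^{\mathrm i\alpha+\beta}$, where $\alpha=v_j\psi_{x_j}/\sqrt{nr}$ and $\beta=v_j^2b_{x_j}/(2n)$. Since $d\ge2$, we have $nr\to\infty$, and Lemma~\ref{lem:diff}a) gives
\[
\big\|e^{\mathrm i\alpha+\beta}-1-\mathrm i\alpha+\alpha^2/2-\beta\big\|_1\le C\,\E_\omega\big(|\alpha|^3+|\alpha|\beta+\beta^2\big)=o(1/n).
\]
By the definition of a good index, $|\E_\omega(G_j-G_{j-1})|\le2L^2\eta/n+o(1/n)$. For a bad index, this increment is at most $\|e^\beta-1\|_1\le CL^2/n$. Summing, $|\E_\omega(G_n-G_0)|\le CL^2\eta+o(1)$.

Finally, $G_0=\one_Oe^{-\Sigma_v/2}+o(1)$ and $G_n=\one_Oe^{\mathrm iX_n}+o(1)$ uniformly. Applying~\eqref{eq:bessel} to the bad coordinates gives $\|X_n-\Psi_v\|_2\le CL\eta^{1/4}$. A sufficiently small $\eta$, chosen in terms of $L$ and $\eps$, completes the proof.
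\end{proof}

For a sequence of vectors $w\in[0,\infty)^n$, write $w\wto g$ if $\frac1n\sum_{i:x_i\in O}w_i\to\int_Og$ for every dyadic cube $O\subseteq Y$. Call a finite union of dyadic cubes \emph{elementary}. If $\sum_iw_i^3=O(n)$, then H\"older's inequality bounds the limiting mass of an elementary set $O$ by $C\mu(O)^{2/3}$. So every subsequence has a further subsequence with $w\wto g$ for some $g\in L^1(Y)$. If all $w_i\le1$, then $g\le p$. We write $v^2$ for the vector $(v_i^2)$.

The following is our Littlewood--Offord theorem.

\begin{proposition}\label{prop:LO}
Almost surely, the following holds along every subsequence of values of $n$. Let $v\in\R^n$ satisfy $\sum v_i^6=O(n)$ and $v^2\wto g$. Let $q=q_n$ be polynomials of degree less than $m$, and let $\beta_n=o(\sigma_n)$. Then
\[
\big|\{z\in\Gamma(g):|F_v(z)-q(z)|\le\beta_n\}\big|\to0 .
\]
\end{proposition}
\begin{proof}
We work on the event that Lemma~\ref{lem:clt} holds for all rational $C_0,\eps$, all admissible dyadic $\ell$, and all elementary $O$. Write $\Gamma=\Gamma(g)$ and fix a rational $\eps>0$. The probability density $f_T(t)=T^{-1}(1-|t|/T)_+$ has a nonnegative Fourier transform, which is at least $1/2$ on $[-1/T,1/T]$. By Lemma~\ref{lem:diff}e), we can choose $T$ with
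\[
\int f_T(t)\,\E_\omega\one_\Gamma(z)\,e^{-t^2\Sop_0g/2}\,dt\le\eps .
\]
Choose an elementary $O$ with $\Pr_\omega[z\in O\triangle\Gamma]\le\eps$. Choose $\theta$ so that Lemma~\ref{lem:clt} applies to all the vectors $tv$ with $|t|\le T$.

We have $\Sigma_v=\Sop_rg_n$, where $g_n$ is the histogram of $\frac1n\sum v_i^2\delta_{x_i}$ on the cubes of side $\ell$. As $n\to\infty$, it converges to the function obtained by averaging $g$ over these cubes. So for small $\ell$ and large $n$, we have $T^2\|\Sigma_v-\Sop_0g\|_1\le\eps$. It follows that
\[
\Pr_\omega\big[z\in\Gamma,\ |\Psi_v|\le1/T\big]\le\eps+2\int f_T(t)\,\E_\omega\one_O(z)\,e^{\mathrm it\Psi_v}\,dt\le9\eps .
\]

Let $Z=\{z\in\R^d:|F_v(z)-q(z)|\le\beta_n\}$. Suppose that all $2^m$ points $z+ru^e$ lie in $Z$. Since $\Delta q=0$,
\[
|\Psi_v|\le\frac{2^m\beta_n}{r^k\sqrt{nr}}=\frac{2^m\beta_n}{\theta^{k+1/2}\sigma_n},
\]
which is less than $1/T$ for large $n$. Applying the Cauchy--Schwarz inequality $m$ times, once for each pair $u_j^0,u_j^1$, we obtain
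\[
\Pr_\omega\big[z\in\Gamma,\ z+ru^{(0,\dots,0)}\in Z\big]^{2^m}\le\Pr_\omega\big[z\in\Gamma,\ z+ru^e\in Z\text{ for all }e\big]\le9\eps .
\]
Small translates of $\one_\Gamma$ converge to it in $L^1$, so the probability on the left is $|\Gamma\cap Z|/|Y|+o(1)$. Since $\eps$ is arbitrary, the proposition follows.
\end{proof}

We next replace volume by counts of sample points. A \emph{rule} consists of a set $J\subseteq[n]$, a polynomial $q$ of degree less than $m$, and a vector $v\in\R^{[n]\setminus J}$ given as a Borel function of $(x_i)_{i\notin J}$.

\begin{proposition}\label{prop:fresh}
Let $C_0$ be a constant, and for each $n$ fix a deterministic family of at most $C_0^n$ rules. Almost surely, the following holds along every subsequence and for every choice of rules from these families. If
\[
\sum_iv_i^6=O(n),\qquad v^2\wto g,\qquad\one_J\wto g',\qquad\sum_{j\in J}\big((Kv)_j-q(x_j)\big)^2=o(n\sigma_n^2),
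\]
then $g'=0$ almost everywhere on $\Gamma(g)$.
\end{proposition}
\begin{proof}
For a rule and an integer $l\in[n]$, the set $Z=\{|F_v-q|\le\sigma_n/l\}$ is independent of $(x_j)_{j\in J}$. Given a rational $\tau\in(0,1)$, choose $\zeta\in(0,\tau]$ with $2C_0\zeta^\tau\le1/2$, and let $O$ be elementary. The probability that $\mu(Z\cap O)\le\zeta$ while $x_j\in Z\cap O$ for at least $\tau n$ indices $j\in J$ is at most $2^n\zeta^{\tau n}$. So almost surely, for each $\tau$ and $O$, this happens for no rule and no $l$ once $n$ is large.

Given a sequence as in the statement, let $l\to\infty$ so slowly that $x_j\in Z$ for all but $o(n)$ indices $j\in J$. Choose $O$ with $\mu(O\triangle\Gamma(g))\le\zeta/2$. By Proposition~\ref{prop:LO}, $\mu(Z\cap O)\le\zeta$ for large $n$. Hence $\int_Og'\le\tau$. Since $g'\le p$, we get $\int_{\Gamma(g)}g'\le2\tau$ for every $\tau$.
\end{proof}

\paragraph{Rank and Singular Values.} We can now prove the main theorem. Suppose that a large space of almost-null vectors lives on a set $S$ of columns. We show that the rows in the neighborhood of $S$ are essentially linearly independent on $S$. So $S$ must exceed its neighborhood by the dimension of that space. Since a row is not independent of its own column, we remove the rows and their columns one small block at a time.

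\begin{theorem}\label{thm:main}
Let $d\ge2$, let $\kappa$ be a rectified kernel, and let $\mu$ be any absolutely continuous probability measure on $\R^d$, with matching number $\nu$. Then $\rank K/n\to\nu$ almost surely. Moreover, for every $0<t<\nu$ there are constants $c_t,C_t>0$ such that, almost surely, for all large $n$,
\[
c_t\,n^{\frac12-\frac{2k+1}{2d}}\le s_{\lceil tn\rceil}(K)\le C_t\,n^{\frac12-\frac{2k+1}{2d}} .
\]
\end{theorem}
\begin{proof}
We may assume that $\mu$ is regular. Indeed, condition $\mu$ on a bounded set of measure at least $1-\eps$ on which its density is bounded. This changes $\nu$ by at most $2\eps$. Deleting the other sample points shifts the indices of the singular values by at most $(2\eps+o(1))n$.

The upper bounds are in Lemma~\ref{lem:upper}. By the Hewitt--Savage law, $\liminf s_{\lceil tn\rceil}(K)/\sigma_n$ is almost surely constant. Suppose that it is zero. Then along a subsequence there are subspaces $E\subseteq\R^n$ with
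\begin{equation}\label{eq:null}
\dim E\ge(1-t-o(1))n,\qquad\|KP_E\|=o(\sigma_n).
\end{equation}
We show that $t\ge\nu$. Passing to a further subsequence, assume that $\diag P_E\wto g$. Put $\alpha=\mu\{g>0\}$ and $\gamma=\mu(\Gamma(g))$.

\emph{Step 1: Restricting the columns.} Approximate $\{g>0\}$ by elementary sets, sufficiently slowly in $n$. This gives $S\subseteq[n]$ with $|S|=(\alpha+o(1))n$ and $\sum_{i\notin S}(P_E)_{ii}\le\eta_nn$, where $\eta_n\to0$. Let $D$ be the coordinate projection onto the complement of $S$, and let $\eps_n\to0$ slowly. Since $\|DP_E\|_F^2\le\eta_nn$, there is a subspace $E'\subseteq E$ of codimension at most $2\eps_nn$ on which two conditions hold: $\|Dv\|\le\sqrt{\eta_n/\eps_n}\,\|v\|$, and $Dv$ is orthogonal to the top $\lfloor\eps_nn\rfloor$ singular vectors of $K$. By Lemma~\ref{lem:upper}, on $E'$ we have
\[
\|KDv\|\le C\sigma_n\eps_n^{-C}\sqrt{\eta_n}\,\|v\|=o(\sigma_n)\|v\| .
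\]
So $(\mathbb I-D)E'$ satisfies~\eqref{eq:null}. Its projection is within $o(1)$ of $P_{E'}$ in operator norm, and $P_E-P_{E'}$ is a projection of trace $o(n)$. Replacing $E$ by $(\mathbb I-D)E'$ therefore leaves $g$ unchanged, and we may assume that $E\subseteq\R^S$.

\emph{Step 2: One block of rows.} Suppose that $\gamma>0$, and fix $0<\eps<\gamma/3$. Choose an integer $M$ such that, for all $0\le\tilde g\in L^1(Y)$,
\begin{equation}\label{eq:stable}
\int(g-\tilde g)_+\le2/M\quad\Longrightarrow\quad\mu(\Gamma(\tilde g))\ge\gamma-\eps .
\end{equation}
This is possible because the integral of the positive function $\RR g$ over $\Gamma(g)\setminus\Gamma(\tilde g)$ is at most $\|\RR(g-\tilde g)_+\|_1\le C/M$.

Let $Q$ be a residue class modulo $M$ in $[n]$. By the law of large numbers, $\one_Q\wto p/M$. Choose integers $l\to\infty$ with $l\le n$ and $l\|KP_E\|=o(\sigma_n)$. Let $U\subseteq\R^{S\setminus Q}$ be the span of the right singular vectors of $K_{Q^c,S\setminus Q}$ with singular values at most $\sigma_n/l$. We claim that
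\begin{equation}\label{eq:block}
\liminf s_{j_0}(K_QP_U)/\sigma_n>0,\qquad\text{where }j_0=\lfloor(\gamma-3\eps)n/M\rfloor .
\end{equation}
Suppose not, and pass to a subsequence on which the ratio tends to zero. Apply Proposition~\ref{prop:GS} to $K_QP_U$ with $j_1=\lfloor(\gamma-2\eps)n/M\rfloor$. It gives a set $I\subseteq Q$ of size $j_1$ such that the space $U'=\{v\in U:K_Iv=0\}$ satisfies
\[
\|K_QP_{U'}\|_F^2=o(n\sigma_n^2).
\]

The subspace $E\cap\R^{S\setminus Q}$ has codimension at most $|Q|$ in $E$. Its unit vectors are within $l\|KP_E\|/\sigma_n=o(1)$ of $U$, so its projection is within $o(1)$ of the projection onto a subspace of $U$. Also, $U'$ has codimension at most $|Q|$ in $U$. Therefore
\[
\sum_i\big((P_E)_{ii}-(P_{U'})_{ii}\big)_+\le2|Q|+o(n).
\]
Along a subsequence, $\diag P_{U'}\wto\tilde g$ with $\int(g-\tilde g)_+\le2/M$.

Let $v=P_{U'}\xi$, where $\xi$ is uniform in $\{-1,1\}^n$. Then $\E v_i^6\le15$ and $\E\|K_Qv\|^2=o(n\sigma_n^2)$. For each cube $O$, the sum $\sum_{i:x_i\in O}v_i^2$ has mean $\sum_{i:x_i\in O}(P_{U'})_{ii}$ and variance at most $2n$. By the inequalities of Markov and Chebyshev, we can fix signs for which
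\[
\sum_iv_i^6=O(n),\qquad\|K_Qv\|^2=o(n\sigma_n^2),\qquad v^2\wto\tilde g .
\]

Put $J=Q\setminus I$. For fixed $(S,Q,I,l,\xi)$, the vector $v$ vanishes on $J$ and is a Borel function of $(x_i)_{i\notin J}$. With $q=0$, these choices form a deterministic family of at most $n16^n$ rules. Along a subsequence, $\one_J\wto g'\le p/M$. Proposition~\ref{prop:fresh} and~\eqref{eq:stable} give
\[
\frac{1-\gamma+2\eps}M=\int g'\le\frac{1-\mu(\Gamma(\tilde g))}M\le\frac{1-\gamma+\eps}M .
\]
This contradiction proves~\eqref{eq:block}.

\emph{Step 3: Counting dimensions.} Let $Q_1,\dots,Q_M$ be the residue classes. By~\eqref{eq:block}, there are subspaces $W_1,\dots,W_M\subseteq\R^S$, each of dimension $j_0$, such that
\[
\|K_{Q_a}w\|\ge c\sigma_n\|w\|\quad\text{and}\quad\|K_{Q_a^c}w\|\le(\sigma_n/l)\|w\|\qquad\text{for }w\in W_a .
\]
For large $n$, the sum $E+W_1+\dots+W_M$ is direct. To see this, let $v+\sum_aw_a=0$ with $v\in E$ and $w_a\in W_a$, and take the index $a$ maximizing $\|w_a\|$. Then $\|v\|\le M\|w_a\|$. Applying $K_{Q_a}$ gives $c\sigma_n\|w_a\|\le o(\sigma_n)\|w_a\|$, so all the vectors vanish.

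It follows that $\dim E+Mj_0\le|S|$. Letting $n\to\infty$ and then $\eps\to0$, we obtain $1-t\le\alpha-\gamma$. If $\gamma=0$, the same inequality follows from Step 1 alone. By Lemma~\ref{lem:hall}, $\alpha-\gamma\le1-\nu$, so $t\ge\nu$. This proves the lower bound on the singular values, and with it the lower bound on the rank.
\end{proof}

\begin{remark}
The assumption $d\ge2$ is needed. For the window kernel and uniform data on $[0,2]$ we have $\nu=1$, but a positive fraction of consecutive sample points have identical rows. Applying this kernel to the first coordinate in $\R^d$ shows that~\eqref{eq:curv} cannot simply be dropped either.
\end{remark}

In nonparametric statistics the bandwidth usually shrinks with $n$. The obstruction to full rank then disappears for every density.

\begin{corollary}\label{cor:band}
Let $\mu$ be absolutely continuous, and let $\kappa(x,z)=(1-\|x-z\|^2/h^2)_+^k$, where $h\to0$ and $N=nh^d\to\infty$. For every $0<t<1$ there are $c_t,C_t>0$ such that $c_t\sigma_N\le s_{\lceil tn\rceil}(K)\le C_t\sigma_N$ with probability $1-o(1)$.
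\end{corollary}
\begin{proof}
Fix $\eps>0$ and an even integer $L\ge d/\eps$, and tile $\R^d$ by cubes of side $Lh$. Averaging the density over the tiles changes it by $o(1)$ in $L^1$. After altering $o(n)$ points, we may therefore sample from the averaged density. The expected fraction of points within distance $h$ of the boundary of their tile is at most $2\eps$. So with probability $1-o(1)$, $K$ is block diagonal up to a perturbation of rank $O(\eps n)$, with one block per tile.

All but $\eps$ of the mass lies in tiles whose density is between two positive constants depending on $\eps$. With probability $1-o(1)$ such a tile contains $\Theta(N)$ points, which are uniform given their number. After rescaling, its block is the kernel matrix of the uniform law on $[0,L]^d$, for which $\nu=1$. By Theorem~\ref{thm:main} and Markov's inequality, all but $O(\eps n)$ singular values of the block diagonal matrix are $\Theta(\sigma_N)$. Take $\eps$ small compared with $\min(t,1-t)$.
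\end{proof}

\paragraph{Discrete Vectors.} Even when $K$ has a large null space, that space stays away from dense sign vectors. Call a regular $\mu$ \emph{exposed} if $\RR p>0$ holds $\mu$-almost everywhere. For the smoothing kernels, this says that the unit sphere around almost every data point meets $\{p>0\}$ in positive area. It rules out, for example, data of diameter less than one, for which $K$ has bounded rank.

\begin{theorem}\label{thm:discrete}
Let $\mu$ be regular and exposed. For every $\eps>0$ there is $c_\eps>0$ such that, almost surely, for all large $n$,
\[
\|Kw\|\ge c_\eps\sigma_n\sqrt n\qquad\text{for every $w\in\{-1,0,1\}^n$ with at least $\eps n$ nonzero entries.}
\]
\end{theorem}
\begin{proof}
By the Hewitt--Savage law, it is enough to rule out a subsequence of such vectors with $\|Kw\|=o(\sigma_n\sqrt n)$. We may assume that $w^2\wto g$, where $g\le p$ and $\int g\ge\eps$. Then $\int p\,\RR g=\int g\,\RR p>0$, so $\mu(\Gamma(g))>0$.

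The polynomial $\Phi(x,x)$ is not identically zero. Otherwise symmetry would give $\nabla_x\Phi=0$ on the diagonal, contrary to~\eqref{eq:curv}. Hence there is a dyadic cube $O$ with $\mu(O\cap\Gamma(g))>0$ and $\Phi\ne0$ on $O\times O$. Let $J=\{j:x_j\in O\}$, and let $v$ be $w$ with its coordinates in $J$ set to zero. Then $\one_J\wto p\one_O$ and $v^2\wto g\one_{O^c}$. Moreover, $\RR(g\one_{O^c})=\RR g$ on $O$.

On $O\times O$ the kernel is a polynomial. So for $j\in J$ we have $(Kw)_j=(Kv)_j-q(x_j)$, where $q$ has degree less than $m$ and coefficients $O(n)$. Rounding these coefficients to $n^{-k-1}\mathbb Z\cap[-n^2,n^2]$ changes $q$ by $o(\sigma_n)$ on $Y$. There are at most $6^nn^{O(1)}$ possible triples $(J,q,v)$, and each is a rule with constant $v$. Proposition~\ref{prop:fresh} gives $\mu(O\cap\Gamma(g))=0$, a contradiction.
\end{proof}

\section{Application: Privately Releasing Kernel Smoothers}
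We use the attribute privacy model of~\cite{KRSU,KR}. The attributes $x_1,\dots,x_n$ are public, and $y\in\{0,1\}^n$ is secret. A mechanism fails to be attribute private if an attacker can compute from its output a vector $\hat y$ with $d_H(y,\hat y)=o(n)$. The definition in those papers asks only for some choice of the public attributes on which the attack works. Our statements hold for almost every sample.

\paragraph{Kernel Smoothing Background.} The Nadaraya--Watson estimate at the point $x_i$ is $(Ky)_i/(K\one)_i$. The denominator is public, so we measure distortion on the vector $Ky$. For the window kernel, $(Ky)_i$ counts the individuals near $x_i$ who have the sensitive attribute.

\begin{definition}[Noise Level]
A mechanism has noise level $\beta>0$ if its output $\rho\in\R^n$ always satisfies $\|\rho-Ky\|\le\beta\sqrt n$.
\end{definition}
This holds, in particular, if each coordinate has error at most $\beta$. The error may depend on $y$ in any way.

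\paragraph{Reconstruction Attack from Noisy $Ky$.} The \emph{exhaustive attack} returns a vector $\hat y\in\{0,1\}^n$ minimizing $\|K\hat y-\rho\|$. The \emph{linear attack} takes a parameter $\lambda>0$, computes
\[
\tilde y=\tfrac12\one+(K^2+\lambda^2\mathbb I)^{-1}K\big(\rho-\tfrac12K\one\big),
\]
and rounds each coordinate to the nearer of $0$ and $1$. It uses $O(n^3)$ arithmetic operations.

\begin{lemma}\label{lem:linear}
For a uniformly random $y$ and any mechanism with noise level $\beta$, the linear attack satisfies
\[
\E\,d_H(y,\hat y)\le\frac{2\beta^2n}{\lambda^2}+2\sum_j\Big(1+\frac{s_j(K)^2}{\lambda^2}\Big)^{-2}.
\]
\end{lemma}
\begin{proof}
With $B=\lambda^2(K^2+\lambda^2\mathbb I)^{-1}$, we have
\[
\tilde y-y=(K^2+\lambda^2\mathbb I)^{-1}K(\rho-Ky)-B(y-\tfrac12\one).
\]
The first term has norm at most $\beta\sqrt n/(2\lambda)$. The second has mean square norm $\|B\|_F^2/4$. Finally, $d_H(y,\hat y)\le4\|\tilde y-y\|^2$.
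\end{proof}

\begin{proposition}\label{prop:privacy}
Let $d\ge2$, let $\kappa$ be a rectified kernel, and let $0<\eps<1/2$. There are constants $c_\eps,C_\eps>0$ for which the following hold almost surely, for all large $n$.
\begin{enumerate}
\item[1)] Let $\mu$ be regular and exposed. Against every mechanism with noise level at most $c_\eps\sigma_n$, the exhaustive attack achieves $d_H(y,\hat y)\le\eps n$ for every $y$.
\item[2)] Let $\mu$ be regular. There is a mechanism with error at most $C_\eps\sigma_n$ in every coordinate such that, for uniformly random $y$, every attacker has $\Pr[d_H(y,\hat y)\le(\frac12-\eps)n]\le e^{-\eps^2n}$.
\item[3)] Let $\mu$ be absolutely continuous and $y$ uniformly random. If $\nu=1$ and $\beta=o(\sigma_n)$, the linear attack with $\lambda=\sqrt{\beta\sigma_n}$ has $\E\,d_H(y,\hat y)=o(n)$. If $\nu<1$, every affine function $\tilde y$ of the exact vector $Ky$ has $\E\|\tilde y-y\|^2\ge(1-\nu-o(1))n/4$.
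\end{enumerate}
\end{proposition}
\begin{proof}
For Part 1, the triangle inequality gives $\|K(y-\hat y)\|\le2\beta\sqrt n$. Apply Theorem~\ref{thm:discrete} to $w=y-\hat y$.

For Part 2, we construct a deterministic mechanism with few possible outputs. Fix a small $\eta>0$. Expand $Ky$ in an orthonormal eigenbasis of $K$, ordered by singular value. Keep the first $\lceil\eta n\rceil$ coefficients, round each to the nearest multiple $a_j\sigma_n$ of $\sigma_n$, and call the resulting vector $\rho_0$. By Lemma~\ref{lem:upper}, $\|Ky-\rho_0\|\le C_\eta\sigma_n\sqrt n$.

Rounding to the nearest integer at most doubles the absolute value. Since $\|y\|^2\le n$, the integers $a_j$ satisfy $\sum_ja_j^2/L_j^2\le n$, where $L_j=2C(n/j)^{1/2+(2k+1)/(2d)}$. The number of such sequences is at most
\[
e^{\eta n}\prod_{j\le\lceil\eta n\rceil}\sum_{a\in\mathbb Z}e^{-\eta a^2/L_j^2}\le e^{\eta n}\prod_{j\le\lceil\eta n\rceil}\big(1+2L_j/\sqrt\eta\big)\le e^{C\eta\log(1/\eta)n}.
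\]
Now round each coordinate of $Ky-\rho_0$ to the nearest multiple of $2C_\eta\sigma_n/\sqrt\eta$, add the result to $\rho_0$, and release it. The error in each coordinate is at most $C_\eta\sigma_n/\sqrt\eta$. The integer vector describing the second rounding has squared norm at most $\eta n$, so it also takes at most $e^{C\eta\log(1/\eta)n}$ values. For small $\eta$, there are thus at most $e^{\eps^2n}$ outputs. By Hoeffding's inequality, each guess is within distance $(\frac12-\eps)n$ of at most an $e^{-2\eps^2n}$ fraction of all $y$. Summing over outputs proves Part 2.

The first statement of Part 3 follows from Lemma~\ref{lem:linear} and Theorem~\ref{thm:main}, since $\beta/\lambda\to0$ and $\lambda/\sigma_n\to0$. For the second, write $\tilde y=AKy+b$. Then $\E\|\tilde y-y\|^2\ge\frac14\|\mathbb I-AK\|_F^2\ge\frac14(n-\rank K)$.
\end{proof}

Parts 1 and 2 show that the distortion needed for attribute privacy is $\Theta(\sigma_n)$, whatever the correlations among the attributes. For a smoothing kernel with $h\to0$ and $nh^d\to\infty$, Lemma~\ref{lem:linear} and Corollary~\ref{cor:band} show that the linear attack recovers almost all of a random $y$ under noise $o(\sigma_{nh^d})$, for every density.

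\paragraph{Note on the Scope of the Bounds.} The constants depend on $d$ and $\mu$, and the lower bounds come from compactness arguments that give no explicit values. Theorem~\ref{thm:main} does not describe the singular values with index $\nu n+o(n)$. The mechanism in Part 2 prevents reconstruction, but we do not claim that it is differentially private. Finally, the attack in Part 1 takes exponential time, and we do not know whether an efficient attack reaches the threshold for every exposed distribution with $\nu<1$.

\end{document}
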